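# SHARP LIMITS ON REGULARIZING THE ILL-POSED MONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a positive semidefinite matrix $M$, Mangasarian showed that the natural residual of a possibly unsolvable linear complementarity problem (LCP) can be minimized by convex programming. The cost of also controlling the size of the computed point is determined here, assuming P $\ne$ NP. Let $p=1$ or $2$, and suppose that some change of the vector $q$, of $p$-norm at most $\varepsilon$, gives an LCP with a solution of dual norm at most $R$. For fixed rational $a,b\ge1$, a point of dual norm at most $aR$ and residual at most $b\varepsilon$ can be found in polynomial time if and only if $a^{-p}+b^{-p}\le1$. The hard instances are symmetric. They also show that a solution of Mangasarian's 1-norm regularized LCP whose 2-norm or $\infty$-norm is within a constant factor of the least possible cannot be found in polynomial time. For symmetric positive semidefinite $M$ with $\|M\|_2\le1$, the best polynomial-time approximation ratio for the damped least squares problem tends to $1/\arctan(3/4)\approx1.554$ as the upper limit on the damping parameter tends to zero.

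**Key words.** Ill-posed linear complementarity, natural residual, regularization, hardness of approximation

**AMS subject classifications.** 90C33, 90C60, 68Q17

## 1. Introduction.

Given $M\in R^{n\times n}$ and $q\in R^n$, the problem LCP$(M,q)$ [8] asks for an $x$ with

$$0\le x\perp Mx+q\ge0. \tag{1}$$

Its solutions are the zeros of the natural residual $r(x):=\min\{x,Mx+q\}$. Mangasarian [14] calls (1) ill-posed when it has no solution, for instance because its data were corrupted. He replaces it by the regularized LCP (RLCP)

$$r_{\min}:=\min_x\|r(x)\|_1, \tag{2}$$

and mentions the 2-norm as an alternative. For positive semidefinite (psd) $M$, he solves (2) by one linear program and one convex quadratic program [14, Theorem 2.2]. This makes the residual as small as possible. It does not control the size of $x$, even when the uncorrupted problem had a small solution. We determine how far the theorem can be improved in this respect.

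Let $p\in\{1,2\}$, with dual exponent $p'=\infty$ or $2$ respectively, and fix rationals $a,b\ge1$. Given $M$, $q$ and positive numbers $R,\varepsilon$, we seek an $x$ such that

$$\|x\|_{p'}\le aR,\qquad \|r(x)\|_p\le b\varepsilon, \tag{3}$$

under either of the following hypotheses.

* **(H1)** $M$ is psd, and for some $d$ with $\|d\|_p\le\varepsilon$, LCP$(M,q+d)$ has a solution $x^*$ with $\|x^*\|_{p'}\le R$.
* **(H2)** $M$ is symmetric psd with $\|M\|_2\le1$, and some $x^*\in R^n$ has $\|x^*\|_{p'}\le R$ and $\|r(x^*)\|_p\le\varepsilon$.

Note that

$$x\text{ solves LCP}(M,q+d)\ \Longrightarrow\ |r_i(x)|\le|d_i|\text{ for all }i. \tag{4}$$

So (3) has a solution under either hypothesis, and the only question is whether one can be computed. Mangasarian's theorem corresponds to $a=\infty$, $b=1$. We show that (3) is NP-hard if $a^{-p}+b^{-p}>1$ (Theorem 3.1), and that otherwise a single psd LCP solves it (Theorem 4.2). For $p=1$ the hardness persists when $\varepsilon=r_{\min}$. Hence it is NP-hard to find a solution of the RLCP (2) within any constant factor of the least norm (Corollary 3.2).

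Size can also be controlled by a damping parameter $\lambda>0$. The two hypotheses suggest the problems

$$\min_{x,d}\ \{\Psi(x,d):=\|d\|_2^2+\lambda^2\|x\|_2^2\mid x\text{ solves LCP}(M,q+d)\}, \tag{5}$$

$$\min_x\ \Phi(x):=\|r(x)\|_2^2+\lambda^2\|x\|_2^2. \tag{6}$$

For symmetric psd $M$, the approximation threshold of (5) is exactly

$$c^*:=1/\arctan(3/4)\approx1.554.$$

If also $\|M\|_2\le1$, the same holds for (6), except for a factor $(1+\lambda)^2$ in the upper bound (Theorems 3.3 and 4.4).

For general $M$, problem (2) is hard because deciding solvability is hard [7]. That argument says nothing about psd matrices. The nearest hardness results we know concern optimization over pairs consisting of the data and the solution of a convex program. The inverse optimal value problem is NP-hard [1], and so is projection onto the semidefinite complementarity set [12], whose approximation is studied in [9]. We know of no earlier approximation threshold for (3), (5) or (6).

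The methods of Algorithm 4.1 are classical: truncation to a box, and Lavrentiev (Browder–Tikhonov) regularization [4, 16]. The usual estimate $\|x\|_2\le R+\varepsilon/\lambda$ for the latter gives the smaller region $a^{-1}+b^{-1}\le1$, so we include proofs with exact constants. Lemma 2.1 adapts the reductions from two-prover games to quadratic programming and norm maximization [3, 5], using the biased long code of [10]. Exact norm maximization was shown to be hard in [15]. The analysis of Algorithm 4.3 is a quantitative form of the Brøndsted–Rockafellar principle [6]. Our contributions are the construction in Theorem 2.2, the resulting lower bounds, and the algorithm attaining $c^*$.

Our conventions are as follows. Minima of vectors are componentwise, $x_+:=\max\{x,0\}$, and $e$ is a vector of ones. A psd matrix need not be symmetric. All input data, including $R$, $\varepsilon$ and $\lambda$, are rational. A task is called NP-hard if a polynomial-time algorithm that performs it on all admissible inputs would give P $=$ NP. We use two standard facts: convex quadratic programs can be solved exactly in polynomial time [13], and a feasible psd LCP has a solution, obtainable from such a program [8, Section 3.1].

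## 2. A Family of Ill-Posed Problems.

We first construct polyhedra that either contain a vertex of the unit cube or lie close to one interior point of it.

A *label cover* instance consists of a bipartite graph with sides $U,V$ and a map $\phi_{uv}:\{1,\dots,\ell\}\to\{1,\dots,\ell\}$ for each edge $uv$. A labeling of the vertices satisfies $uv$ if $\phi_{uv}$ sends the label of $u$ to that of $v$. We use the following consequence of the PCP and parallel repetition theorems [2, 17, 11]. For each $\eta>0$ there are an $\ell$ and a polynomial-time map from 3CNF formulas to label cover instances such that:

* all vertices of $U$ have the same positive degree;
* if the formula is satisfiable, some labeling satisfies every edge;
* otherwise no labeling satisfies more than a fraction $\eta^2$ of the edges.

LEMMA 2.1. **(A cube vertex or a small ball)** *Fix rationals $\mu,\eta\in(0,1)$. There are a rational $\zeta\in(0,1)$ and a polynomial-time map from 3CNF formulas to systems $E\xi\le f$ in $k$ unknowns, with entries in $\{0,\pm1\}$, such that:*

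*a) If the formula is satisfiable, the system has a solution $\xi\in\{0,1\}^k$ with $e^T\xi=\mu k$.*

*b) Otherwise $E\xi\le f+\zeta e$ implies $\|\xi-\mu e\|_2\le\eta\sqrt k$.*

*Proof.* Take the label cover instance above. Since $\mu$ is rational, there is a fixed finite list of sets of labels, with repetitions, whose uniformly random member contains each label independently with probability $\mu$. Introduce an unknown $\xi_{u,S}$ for each $u\in U$ and each member $S$ of the list. For each label $j$, fix one occurrence of $\{j\}$ and denote its unknown by $t_{u,j}$. The system is

$$t_{u,j}\ge0,\qquad\sum_jt_{u,j}=1,\qquad\xi_{u,S}=\sum_{j\in S}t_{u,j},\qquad\sum_{j\in\phi_{uv}^{-1}(l)}t_{u,j}=\sum_{j\in\phi_{u'v}^{-1}(l)}t_{u',j}.$$

The last equation is imposed for all labels $l$ and all pairs of edges $uv,u'v$. Each equation is written as two inequalities.

a) Take a labeling that satisfies every edge. Set $\xi_{u,S}=1$ if $S$ contains the label of $u$, and $\xi_{u,S}=0$ otherwise.

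b) Let $\zeta:=\eta^2/(16\ell)$, and suppose that no inequality is violated by more than $\zeta$. Normalizing $(t_u)_+$ gives a probability vector $\tilde t_u$ with $\|\tilde t_u-t_u\|_1\le(2\ell+1)\zeta\le3\ell\zeta$. For each nonisolated $v\in V$, choose a neighbor $u'$ and let $\tilde t_v$ be the image of the distribution $\tilde t_{u'}$ under $\phi_{u'v}$. The last group of constraints gives

$$\tilde t_{v,\phi_{uv}(j)}\ge\tilde t_{u,j}-7\ell\zeta$$

for every edge $uv$ and label $j$. Labels drawn independently from these distributions therefore satisfy $uv$ with probability at least $\|\tilde t_u\|_2^2-7\ell\zeta$. Hence the average of $\|\tilde t_u\|_2^2$ over $U$ is at most $\eta^2+7\ell\zeta<\frac94\eta^2$.

Put $\tilde\xi_{u,S}:=\sum_{j\in S}\tilde t_{u,j}$. For random $S$ this has mean $\mu$ and variance at most $\frac14\|\tilde t_u\|_2^2$. Thus $\|\tilde\xi-\mu e\|_2\le\frac34\eta\sqrt k$. Since $\|\xi-\tilde\xi\|_\infty\le4\ell\zeta\le\eta/4$, the claim follows. $\square$

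We now turn these systems into LCPs whose residual, in the unsatisfiable case, is bounded below by a prescribed step function of the size. Fix rationals $\mu\in(0,1)$, $\beta_0,\dots,\beta_J>0$ and $\tau_1,\dots,\tau_J>\mu$. Define

$$\psi(t):=\beta_0+\sum_{j:\,\tau_j>t}\beta_j,\qquad\gamma_j:=\frac{\beta_j(\tau_j-\mu)}{\mu(1-\mu)},\qquad C:=\sum_{j=1}^J\gamma_j=\frac{\int_\mu^\infty(\psi(t)-\beta_0)\,dt}{\mu(1-\mu)}. \tag{7}$$

THEOREM 2.2. **(LCPs with a prescribed trade-off)** *Fix the data of (7) and a rational $\delta>0$. From a 3CNF formula one can compute in polynomial time a symmetric psd $M$ with $\|M\|_2\le1$, a vector $q$, an integer $k$, and positive rationals $\omega,A$ with $\omega/A\le\delta$, such that:*

*a) $\|r(x)\|_1\ge\omega\beta_0k$ for all $x$. In particular, LCP$(M,q)$ has no solution.*

*b) If the formula is satisfiable, there is a $\xi\in\{0,1\}^k$ with $e^T\xi=\mu k$ such that, for*

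$$d:=\omega\big(\beta_0e-C(\xi-\mu e),\ 0\big),$$

*LCP$(M,q+d)$ has a solution $x^*$ with $\|x^*\|\le(1+\delta)A\|\xi\|$ in both the 2-norm and the $\infty$-norm.*

*c) If the formula is unsatisfiable, then for all $x$ and for $p=1,2$,*

$$\|r(x)\|_p\ge\omega k^{1/p}\big(\psi(t+\delta)-\delta\big),\qquad t:=\frac{\|x^0\|_2}{A\sqrt k},$$

*where $x^0$ consists of the first $k$ components of $x$.*

*Proof.* We build one switch for each step of $\psi$. In the unsatisfiable case, switch $j$ will stay off until $t$ is nearly $\tau_j$. A satisfying assignment will turn all the switches on.

Let $B:=\sum_{j=0}^J\beta_j$. For rational $\eta\in(0,1)$, take $\zeta$ from Lemma 2.1 and set

$$\sigma:=\frac{\eta\zeta}2,\qquad K:=\frac1\eta,\qquad\tau_j':=\tau_j-\frac{\sigma\mu\gamma_j}{\beta_j},\qquad T_j:=(K-\gamma_j)\tau_j'-\beta_j+\mu\gamma_j.$$

As $\eta\to0$ we have $T_j/K\to\tau_j$. We can therefore fix $\eta$, independently of the formula, so that for $j=1,\dots,J$,

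$$\eta B\le\delta,\qquad K>\gamma_j,\qquad T_j>0,\qquad\frac{T_j}{K(1+\eta\gamma_j/\beta_j)}\ge\tau_j-\delta. \tag{8}$$

Let $E\xi\le f$ be the system of Lemma 2.1. Define linear functions of $h\in R^k$ by

$$\nu_j(h):=\frac{e^Th}{\beta_jk},\qquad\Xi_j(h):=\mu\nu_j(h)e+\frac{h-\beta_j\nu_j(h)e}{\gamma_j},$$

and consider the three groups of inequalities

$$\Xi_j(h)-(1-\sigma)\nu_j(h)e\le\sigma e,\qquad\sigma\nu_j(h)\le\sigma,\qquad E\,\Xi_j(h)-\nu_j(h)f\le\sigma e. \tag{9}$$

Multiply (9) by $\kappa>0$ and write the result as $G_jh\le\kappa\sigma e$. Choose first $\kappa$ and then $\omega>0$ so that, for all $j\ge1$,

$$\|G_j\|_2\le\frac1{2J},\qquad\omega\le\min\Big\{\frac1{2J},\ \delta,\ \frac{\delta\kappa}C\Big\},\qquad\omega Bk\le\min\{\kappa\sigma^2,\eta\beta_j\}. \tag{10}$$

Reciprocals of polynomially bounded integers suffice. Put $A:=K/\omega$, so that $\omega/A\le\delta$.

The unknown is $x=(x^0,x^1,\dots,x^J)$, where $x^0\in R^k$ and $x^j$ has one component per row of $G_j$. Let

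$$h^j:=\omega x^0-G_j^Tx^j-T_je=:D_j^Tx-T_je. \tag{11}$$

Define $M$ and $q$ by declaring the blocks of $w=Mx+q$ to be

$$w^0=\omega\Big(\sum_{j=1}^Jh^j-Be\Big),\qquad w^j=\kappa\sigma e-G_jh^j. \tag{12}$$

Then $M=\sum_jD_jD_j^T$ is symmetric psd, and $\|M\|_2\le\sum_j(\omega^2+\|G_j\|_2^2)\le1$. Writing $\nu_j$ for $\nu_j(h^j)$, we have

$$-e^Tw^0=\omega k\Big(\beta_0+\sum_{j=1}^J\beta_j(1-\nu_j)\Big). \tag{13}$$

a) The component of $w^j$ belonging to the middle inequality of (9) is $\kappa\sigma(1-\nu_j)$. Give it the weight $\omega k\beta_j/(\kappa\sigma)$, which is at most 1 by (10). Give the components of $w^0$ weight 1 and all others weight 0. By (13), the weighted sum of the components of $w$ is $-\omega\beta_0k$. The claim follows from $r(x)\le w$.

b) Take $\xi$ from Lemma 2.1a) and set $x^0:=A\xi$. Let $x^j$ equal $(K-\gamma_j)\gamma_j\xi/\kappa$ on the first group of (9), and zero elsewhere. Since $e^T\xi=\mu k$, every $h$ satisfies

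$$\gamma_j\xi^T\big(\Xi_j(h)-(1-\sigma)\nu_j(h)e\big)=\xi^Th-\frac{\mu}{\beta_j}\big(\beta_j+\gamma_j(1-\mu-\sigma)\big)e^Th=(\xi-\tau_j'e)^Th.$$

Thus $G_j^Tx^j=(K-\gamma_j)(\xi-\tau_j'e)$, and (11) gives

$$h^j=\beta_je+\gamma_j(\xi-\mu e),\qquad\nu_j=1,\qquad\Xi_j(h^j)=\xi.$$

The three groups of components of $w^j$ are then $\kappa(e-\xi)$, $0$ and $\kappa(\sigma e+f-E\xi)$. They are nonnegative and complementary to $x^j$. By (12), the first block of $w+d$ vanishes. Hence this point $x^*$ solves LCP$(M,q+d)$. In either norm, (10) gives

$$\sum_{j\ge1}\|x^j\|\le KC\|\xi\|/\kappa\le\delta A\|\xi\|.$$

c) Since $\psi\le B$, we may assume $\|r(x)\|_p\le\omega Bk^{1/p}$. Fix $j\ge1$ and let $r^j:=\min\{x^j,w^j\}$. By (10),

$$\|r^j\|_2\le\min\{\kappa\sigma^2,\eta\beta_j\}. \tag{14}$$

From $r^j\le w^j$ we get $G_jh^j\le\kappa\sigma(1+\sigma)e$. In particular, $\nu_j\le1+\sigma\le1+\eta$.

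Suppose that $\nu_j\ge\eta$. We show that $t\ge\tau_j-\delta$. By the third group of rows, $\xi:=\Xi_j(h^j)/\nu_j$ satisfies $E\xi\le f+(2\sigma/\eta)e=f+\zeta e$. Since $h^j=\nu_j(\beta_je+\gamma_j(\xi-\mu e))$, Lemma 2.1b) yields

$$\|h^j\|_2\le(1+\eta\gamma_j/\beta_j)\,e^Th^j/\sqrt k. \tag{15}$$

The vectors $x^j-r^j$ and $w^j-r^j$ are nonnegative and orthogonal. Therefore, by (12) and (14),

$$(x^j-r^j)^TG_jh^j=(x^j-r^j)^T(\kappa\sigma e-r^j)\ge0.$$

Moreover $\|h^j\|_2\ge e^Th^j/\sqrt k\ge\eta\beta_j\ge\|r^j\|_2$. Hence $(x^j)^TG_jh^j\ge(r^j)^TG_jh^j\ge-\|h^j\|_2^2$. Taking the scalar product of (11) with $h^j$ gives

$$\omega(h^j)^Tx^0=\|h^j\|_2^2+(x^j)^TG_jh^j+T_je^Th^j\ge T_je^Th^j.$$

The Cauchy–Schwarz inequality, (15) and (8) now give $t=\omega\|x^0\|_2/(K\sqrt k)\ge\tau_j-\delta$.

So $\nu_j<\eta$ whenever $\tau_j>t+\delta$, and $\nu_j\le1+\eta$ for all $j$. By (13),

$$\|r(x)\|_p\ge-k^{1/p-1}e^Tw^0\ge\omega k^{1/p}\big(\psi(t+\delta)-\eta B\big).$$

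Since $\eta B\le\delta$, the proof is complete. $\square$

## 3. Lower Bounds.

Each proof below gives a polynomial-time test with two properties. If the formula is satisfiable, the input is admissible and every correct output passes the test. If it is unsatisfiable, no point passes. Running a proposed algorithm up to its time bound and testing its output would then decide 3SAT.

THEOREM 3.1. **(Size against residual)** *Fix $p\in\{1,2\}$ and rationals $a,b\ge1$ with $a^{-p}+b^{-p}>1$. Finding a point that satisfies (3) is NP-hard, even for unsolvable LCPs that satisfy both (H1) and (H2).*

*Proof.* Apply Theorem 2.2 with

$$J=1,\qquad\tau_1=\tau,\qquad\beta_0=1-\mu,\qquad\beta_1=\frac{\mu(1-\mu)}{\tau-\mu},$$

where $\mu<\tau$ are chosen below. Then $C=1$, $d=\omega(e-\xi,0)$, and

$$\psi(t)=\frac{(1-\mu)\tau}{\tau-\mu}\qquad\text{for }t<\tau.$$

For $p=2$, take $\tau=1$ and a rational $\mu$ with $1-b^{-2}<\mu<a^{-2}$. Choose $\delta$ so that

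$$a(1+\delta)^2\sqrt\mu<1-\delta,\qquad b(1+\delta)\sqrt{1-\mu}<1-\delta.$$

Obtain $R$ and $\varepsilon$ by rounding $(1+\delta)A\sqrt{\mu k}$ and $\omega\sqrt{(1-\mu)k}$ up to rationals, each by a factor of at most $1+\delta$. In the satisfiable case both hypotheses hold, by Theorem 2.2b) and (4). In the unsatisfiable case, $\|x\|_2\le aR$ implies $t+\delta<1$. Then $\|r(x)\|_2\ge\omega\sqrt k(1-\delta)>b\varepsilon$, so (3) has no solution.

For $p=1$, we have $1/a>1-1/b$. Hence there are rationals $\tau>a$ and $\mu\in(0,1)$ with $\mu/\tau>1-1/b$, that is, $\tau/(\tau-\mu)>b$. Choose $\delta$ so that

$$a(1+\delta)+\delta<\tau,\qquad\frac{(1-\mu)\tau}{\tau-\mu}-\delta>b(1-\mu).$$

Set $R:=(1+\delta)A$ and $\varepsilon:=\omega(1-\mu)k$. Both hypotheses again hold in the satisfiable case. In the unsatisfiable case, Theorem 2.2c) gives

$$\|x^0\|_2\le aR\sqrt k\ \Longrightarrow\ \|r(x)\|_1>b\varepsilon, \tag{16}$$

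which rules out (3). $\square$

COROLLARY 3.2. **(Small solutions of the RLCP)** *Let $\|\cdot\|$ be the 2-norm or the $\infty$-norm, and let $R^*$ be the least norm of a solution of the RLCP (2). Fix rationals $a,b\ge1$ with $a^{-1}+b^{-1}>1$. Even for symmetric psd $M$ with $\|M\|_2\le1$, it is NP-hard to find an $x$ with $\|x\|\le aR^*$ and $\|r(x)\|_1\le b\,r_{\min}$. For $b=1$ this applies to every $a$.*

*Proof.* Use the instances for $p=1$ above. In the satisfiable case, $\|r(x^*)\|_1\le\varepsilon=\omega\beta_0k$. By Theorem 2.2a), $x^*$ solves (2) and $r_{\min}=\varepsilon$. Hence $R^*\le R$ for the $\infty$-norm and $R^*\le R\sqrt k$ for the 2-norm. A correct output therefore has $\|x^0\|_2\le aR\sqrt k$ and $\|r(x)\|_1\le b\varepsilon$. By (16), no such point exists in the unsatisfiable case. $\square$

The corollary depends on the choice of the 1-norm in (2). Indeed, $r(x)=-y$ exactly when $x+y$ solves LCP$(M,q+(I-M)y)$. For psd $M$, the attainable $y$ are those for which this LCP is feasible, as in the proof of [14, Theorem 2.2]. They form a polyhedron, which has a unique element of least 2-norm. The minimizers of $\|r(x)\|_2$ are thus a translate of the solution set of one psd LCP. That set is a polyhedron, described explicitly by any one solution [8, Theorem 3.1.7], so its least-norm element can be computed in polynomial time.

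For the damped problems we let the step function follow a circle.

THEOREM 3.3. **(Damped least squares)** *Fix $1\le c<c^*$ and $\lambda_0>0$. It is NP-hard to solve either (5) or (6) within a factor $c$ of the minimum, even when $M$ is symmetric psd, $\|M\|_2\le1$ and $\lambda\le\lambda_0$.*

*Proof.* We may take $c$ rational. Choose a rational $\mu$ with $2c/5<\mu<2c^*/5$. Then $\mu<1$ and

$$\int_\mu^{2\mu}\Big(\sqrt{5\mu^2-t^2}-\mu\Big)dt=\mu^2\Big(\frac52\arctan\frac34-1\Big)<\mu(1-\mu). \tag{17}$$

Let $\beta_0:=\mu$ and $\tau_j:=\mu(1+j/J)$. Let $\psi$ equal $3\mu$ on $[0,\tau_1)$ and $\mu$ on $[2\mu,\infty)$. On $[\tau_j,\tau_{j+1})$, let it be a rational upper approximation of $\sqrt{5\mu^2-\tau_j^2}$, close enough that the successive values decrease strictly. Then

$$t^2+\psi(t)^2\ge5\mu^2\qquad\text{for all }t\ge0. \tag{18}$$

For large $J$ and close enough approximations, (7) and (17) give $C\le1$. Apply Theorem 2.2 with $\delta<\min\{\mu,\lambda_0\}$, and set $\lambda:=\omega/A$.

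In the satisfiable case, $\|d\|_2^2=\omega^2k(\mu^2+C^2\mu(1-\mu))\le\omega^2k\mu$. Thus, by (4),

$$\Phi(x^*)\le\Psi(x^*,d)\le2(1+\delta)^2\mu\,\omega^2k.$$

A correct output for either problem therefore has $\Phi(x)\le2c(1+\delta)^2\mu\,\omega^2k$.

In the unsatisfiable case, Theorem 2.2c), (18) and the triangle inequality give, for every $x$,

$$\Phi(x)\ge\omega^2k\big(t^2+(\psi(t+\delta)-\delta)^2\big)\ge\omega^2k(\sqrt5\,\mu-\sqrt2\,\delta)^2.$$

Since $5\mu^2>2c\mu$, a small enough $\delta$ separates the two cases. $\square$

It remains to show that the constants in Theorems 3.1 and 3.3 are the right ones.

## 4. Algorithms That Attain the Bounds.

For problem (3), one psd LCP is enough.

ALGORITHM 4.1. **(Size-controlled regularization)**

*(i) If $p=2$, set $\lambda:=b\varepsilon/(aR)$. Let $\bar x$ solve LCP$(M+\lambda I,q)$ and put $\bar y:=\lambda\bar x$.*

*(ii) If $p=1$, set $L:=aR$. Let $(\bar x,\bar y)$ solve*

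$$0\le x\perp Mx+q+y\ge0,\qquad0\le y\perp Le-x\ge0.$$

THEOREM 4.2. **(Guarantee for Algorithm 4.1)** *Let $p\in\{1,2\}$ and $a^{-p}+b^{-p}\le1$. Under (H1) or (H2), Algorithm 4.1 runs in polynomial time and $\bar x$ satisfies (3).*

*Proof.* The LCP in (i) is positive definite. The one in (ii) is psd and has the feasible point $(0,(-q)_+)$. Both can therefore be solved in polynomial time. In both cases $\bar x$ solves LCP$(M,q+\bar y)$, with $\bar y\ge0$ and $\bar y_i=0$ whenever $\bar x_i=0$. Hence $r(\bar x)=-\bar y$.

Under (H1), complementarity gives $(x^*-\bar x)^T(M(x^*-\bar x)+d-\bar y)\le0$, so

$$(x^*-\bar x)^T(d-\bar y)\le0. \tag{19}$$

Under (H2), the map $x-r(x)=((I-M)x-q)_+$ is nonexpansive in the 2-norm. So $r$ is monotone, and (19) holds with $d:=-r(x^*)$.

Let $p=2$. Under either hypothesis, (19) gives

$$\lambda^2\|x^*\|_2^2+\|d\|_2^2-\|\bar y\|_2^2=\|\lambda x^*+d-\bar y\|_2^2-2\lambda(x^*-\bar x)^T(d-\bar y)\ge0. \tag{20}$$

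Thus $\|\bar y\|_2^2\le b^2\varepsilon^2(a^{-2}+b^{-2})\le b^2\varepsilon^2$, and $\|\bar x\|_2=\|\bar y\|_2/\lambda\le aR$.

Let $p=1$. Then $L>R$ and $0\le\bar x\le Le$. Since $a/(a-1)\le b$, it suffices to prove

$$(L-R)\|\bar y\|_1\le L\varepsilon. \tag{21}$$

Under (H1), both $\bar x$ and $x^*$ lie in $[0,L]^n$, and $\bar x_i=L$ whenever $\bar y_i>0$. So (19) gives

$$(L-R)\|\bar y\|_1\le(\bar x-x^*)^T\bar y\le(\bar x-x^*)^Td\le L\varepsilon.$$

Under (H2), $x^*$ may have negative components, and we argue componentwise. Let $w^*:=Mx^*+q$, $\bar w:=M\bar x+q$ and $\Delta:=w^*-\bar w$. Since $M-M^2$ is psd,

$$\sum_i\Delta_i(x_i^*-\bar x_i-\Delta_i)\ge0.$$

Inequality (21) follows if the $i$th term is at most $L\rho-(L-R)\bar y_i$, where $\rho:=|r_i(x^*)|$. Drop the index $i$ and put $m:=\min\{R,\rho\}$. Then $w^*\ge-\rho$ and $-m\le x^*\le R$. There are four cases.

* If $\Delta\ge0$ and $\bar y=0$, then $\Delta\le w^*$. The term can be positive only if $0<\Delta<x^*$. In that event $\Delta\le\rho$, and the term is at most $R\rho$.
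* If $\Delta\ge0$ and $\bar y>0$, then $\bar x=L$ and $\Delta\ge\bar y-\rho$. The term is at most $-(L-R)\Delta\le(L-R)(\rho-\bar y)$.
* If $\Delta=-s<0$ and $\bar x=0$, then $\bar y=0$. The term is at most $s(m-s)\le m^2\le R\rho$.
* If $\Delta=-s<0$ and $\bar x>0$, then $\bar w=-\bar y$, so $s\le\rho-\bar y$. Considering $s\le m$ and $s>m$ separately gives $s(m-s)\le R(\rho-s)$. The term is therefore at most $Ls+s(m-s)\le(L-R)s+R\rho\le L\rho-(L-R)\bar y$. $\square$

For the damped problems, we first relax complementarity by charging for the duality gap, and then restore it by proximal steps. For symmetric psd $M$, define

$$g(x,z,d):=\tfrac12(x-z)^TM(x-z)+x^T(Mz+q+d).$$

ALGORITHM 4.3. **(Relaxation and proximal search)** *Fix an integer $N\ge4$.*

*(i) Find a solution $(\hat x,\hat z,\hat d)$ of*

$$V:=\min\{\Psi(x,d)+2\lambda g(x,z,d)\mid x\ge0,\ Mz+q+d\ge0\}. \tag{22}$$

*(ii) For $s=i/N$, $i=1,\dots,N^2$, let $x(s)$ attain*

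$$\theta(s):=\inf_{x\ge0}\ \{2\lambda g(x,\hat z,\hat d)+s\lambda^2\|x-\hat x\|_2^2\}, \tag{23}$$

*and put $d(s):=\hat d+s\lambda(x(s)-\hat x)$.*

*(iii) Return the pair $(\bar x,\bar d)$ with least $\Psi$ among the pairs $(x(s),d(s))$.*

THEOREM 4.4. **(Guarantee for Algorithm 4.3)** *Let $M$ be symmetric psd, and let $c_N:=(\arctan\frac34-\frac2N)^{-1}$, which tends to $c^*$ as $N\to\infty$. For fixed $N$, Algorithm 4.3 runs in polynomial time and solves (5) within the factor $c_N$. If $\|M\|_2\le1$, then also $\Phi(\bar x)\le c_N(1+\lambda)^2\min\Phi$.*

*Proof.* The objective of (22) is nonnegative on the feasible set. It equals

$$\|d+\lambda x\|_2^2+\lambda(x^TMx+z^TMz+2q^Tx),$$

so it is convex. Problem (23) is strongly convex for $s>0$. Both are thus solvable in polynomial time. The optimality conditions of (23) say that $x(s)$ solves LCP$(M,q+d(s))$. Every feasible pair of (5) is feasible for (22) with $z=x$ and $g=0$, so $V$ is at most the minimum of (5). For the first claim it is therefore enough to show $P^2\le c_NV$, where $P:=\Psi(\bar x,\bar d)^{1/2}$. We may assume $P>0$.

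Put

$$\alpha:=\frac{\lambda\|\hat x\|_2}P,\qquad\beta:=\frac{\|\hat d\|_2}P,\qquad t_i:=\frac{\lambda\|x(i/N)-\hat x\|_2}P.$$

Using $x(i/N)$ as a trial point in (23) gives $\theta((i-1)/N)\le\theta(i/N)-P^2t_i^2/N$. Also $\theta(0)\ge0$ and $\theta(N)\le2\lambda g(\hat x,\hat z,\hat d)$. Summing over $i$,

$$\frac V{P^2}\ge\alpha^2+\beta^2+\frac1N\sum_{i=1}^{N^2}t_i^2. \tag{24}$$

If $\alpha^2+\beta^2\ge1$ we are done. Otherwise, define $\ell(s)>0$ for $s\ge0$ by

$$(\alpha+\ell(s))^2+(\beta+s\ell(s))^2=1.$$

Every candidate has $\Psi\ge P^2$, so the triangle inequality gives $t_i\ge\ell(i/N)$. The function $\ell$ is nonincreasing and at most $\min\{1,1/s\}$. Hence

$$\frac1N\sum_it_i^2\ge\int_{1/N}^N\ell(s)^2ds\ge\int_0^\infty\ell(s)^2ds-\frac2N.$$

The last integral is twice the area of the part of the unit disk lying above and to the right of $(\alpha,\beta)$. With $S(v):=\int_0^v\sqrt{1-t^2}\,dt$, inclusion and exclusion show that this area is $\pi/4-S(\alpha)-S(\beta)+\alpha\beta$. So (24) yields

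$$\frac V{P^2}+\frac2N\ge\frac\pi2-2S(\alpha)-2S(\beta)+(\alpha+\beta)^2.$$

The right side is convex on $[0,1]^2$, and its gradient vanishes at $\alpha=\beta=1/\sqrt5$. Its value there is $\pi/2-2\arctan\frac12=\arctan\frac34$. Thus $P^2\le c_NV$.

Now let $\|M\|_2\le1$ and take any $x$. The point $x-r(x)$ solves LCP$(M,q+d)$ for $d:=-(I-M)r(x)$, and $\|d\|_2\le\|r(x)\|_2$. Consequently

$$V\le\|r(x)\|_2^2+\lambda^2(\|x\|_2+\|r(x)\|_2)^2\le(1+\lambda)^2\Phi(x).$$

Since $\Phi(\bar x)\le P^2$ by (4), the second claim follows. $\square$

## 5. Conclusion.

For psd matrices, the natural residual of an ill-posed LCP can be minimized in polynomial time. Unless P $=$ NP, size and residual can be controlled together under (H1) or (H2) exactly in the region $a^{-p}+b^{-p}\le1$, for $p=1,2$. Mangasarian's theorem lies at the end $a=\infty$, $b=1$ of its boundary. For symmetric psd matrices, the damped problem (5) has threshold $1/\arctan(3/4)$. For nonsymmetric psd matrices, (20) shows that the solution of LCP$(M+\lambda I,q)$ solves (5) within a factor 2, and we have not determined where the threshold lies between these two constants. Other norms, and the analogue of (H2) for unscaled or nonsymmetric matrices, are also left open.
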